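# An Iterated Holdout Estimate for the Error of an Arbitrary Rule in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Gaussian vector $Y$ in $\mathbb R^d$ has identity covariance and unknown mean $\mu$. A rule is any measurable procedure that picks a unit vector $v(Y)$, and $\langle v(Y),\mu\rangle$ is to be estimated from the same $Y$. This quantity governs the probability of error of a linear discrimination rule and the squared error of an estimate of $\mu$. Resubstitution can miss it by $\sqrt d$. An estimate is given whose root mean-square error is $O(d^{3/8})$ for every rule and every $\mu$, and a rule is exhibited for which no estimate does better than $d^{1/3}$. For the worst rule, the minimax probability of an error of order $\sqrt d$ has exact order $(\log d)/\sqrt d$. For two spherical Gaussian classes at bounded distance, the probability of error $L_n$ of every discrimination rule has an estimate $\hat L_n$, computed from the data alone, with $P\{|\hat L_n-L_n|\ge\epsilon\}=O((\log n)/\sqrt n)$ uniformly in $d$. This order is also best possible.

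## I. INTRODUCTION

Let $X$ be an observation in $\mathbb R^d$ with state $\theta$, and let a discrimination rule $\hat\theta$ be designed from data $V_n=((X_1,\theta_1),\dots,(X_n,\theta_n))$. Its probability of error is $L_n=P\{\hat\theta\ne\theta\mid V_n\}$. Devroye and Wagner [1] sought estimates $\hat L_n$ that use only the data and admit a bound on $P\{|\hat L_n-L_n|\ge\epsilon\}$ in terms of known quantities. They obtained exponential bounds for local rules and asked whether $d$ has to appear in them. For linear rules the resubstitution estimate has such bounds, but they are informative only when $n$ is much larger than $d$ [2].

The bounds in this line of work rest on a property of the rule, such as locality [3]–[5] or stability [6]. If neither the rule nor the distribution is restricted, no good estimate need exist [7], [8]. See [9] for a general formulation of the problem, and [10] for the limits on testing $EL_n$. In this paper the noise is restricted and the rule is left completely free.

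Suppose then that $\theta=\pm1$ with equal probabilities and $X=\theta m+Z$, where $m$ is unknown and $Z$ is standard normal and independent of $\theta$. The statistic $Y=n^{-1/2}\sum\theta_iX_i$ is sufficient, and it is normal with mean $\mu=\sqrt n\,m$ and identity covariance. The rule $\operatorname{sign}(\langle v,X\rangle-t)$ with $\|v\|=1$ has

$$L_n=\tfrac12\Phi\big(t-\langle v,\mu\rangle/\sqrt n\big)+\tfrac12\Phi\big(-t-\langle v,\mu\rangle/\sqrt n\big),\tag{1}$$

where $\Phi$ is the standard normal distribution function. This leads to the following problem. We observe $Y=\mu+\xi$ with $\xi\sim N(0,I_d)$. A *rule* is any measurable map $v$ from $\mathbb R^d$ to its unit ball, and we wish to estimate

$$T=\langle v(Y),\mu\rangle.\tag{2}$$

The same problem has a long history in two other settings. The first is the estimation of the loss $\|\hat\mu(Y)-\mu\|^2$. Stein's estimate [11] requires $\hat\mu$ to be weakly differentiable, and its accuracy depends on the size of the derivative [12]. It does not apply to procedures, such as best subset selection, that jump from one model to another [13]. Perturbation methods [14], [15] can be run on any procedure, but what they estimate in general is the performance of a smoothed or noisier version of it. Wild refitting [16] gives upper bounds on the loss under a nonexpansiveness condition.

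The second setting is inference on a contrast chosen after seeing the data. Scheffé's bound $|\langle v(Y),Y\rangle-T|\le\|\xi\|\approx\sqrt d$ holds for every rule [17], and its order cannot be reduced by intervals that must be valid for all rules at once [18]. Intervals obtained by conditioning on the selection can have infinite expected length [19]. To our knowledge, it was not known whether every individual rule admits an estimate with error $o(\sqrt d)$ uniformly in $\mu$.

We show that it does. The rule is rerun on a chain of successively noisier copies of $Y$, and at each link a little information is held out to correct a running guess at $\mu$. The directions chosen along the chain may be unrelated to one another. What matters is that the guess cannot go on improving indefinitely, and that the rule cannot tell from its input which link it is at.

The ingredients have been used elsewhere. The splitting of a Gaussian vector appears in [15], [20]. That slightly degraded data can pass for the original is the idea of sample amplification [21]. The correction step and its potential function are those of passive-aggressive regression [22], and validation along a sequence with a random stopping point is used in [23]. Our lower bounds use codes to keep a posterior distribution undecided, as do [7] and [24], together with a random coding calculation of the kind found in [25].

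## II. RESULTS

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $x_+=\max(x,0)$, and $\omega,\omega_1,\omega_2,\dots$ are independent standard normal vectors generated by the statistician. Estimates may be randomized.

Suppose first that $\|\mu\|\le R$, with $R$ known. Fix $\sigma\ge1$, $\tau\ge0$, and an integer $k\ge1$. Put $\rho=(1-\sigma^{-2})^{1/2}$ and $\phi(x)=\operatorname{sign}(x)(|x|-\tau)_+$, and let $\Pi$ be the projection onto the ball of radius $R$. The *iterated holdout estimate* is computed as follows.

a) Draw $J$ uniformly from $\{0,\dots,k-1\}$. With $Y_0=Y$, let
$$Y_i=\rho Y_{i-1}+\omega_i/\sigma,\qquad H_i=Y_{i-1}-\rho\sigma\omega_i,\qquad 1\le i\le J.$$

b) Start with $z=0$. For $i=J,J-1,\dots,1$, replace $z$ by
$$\Pi\big[z+\phi\big(\langle v(Y_i),H_i-z\rangle\big)\,v(Y_i)\big].$$

c) Report $\hat T=\langle v(Y),z\rangle$.

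The rule is evaluated at most $k$ times, and nothing else about it is used.

*Theorem 1:* For every $d$, every rule, and every $\mu$ with $\|\mu\|\le R$,

$$E\big(|\hat T-T|-2\tau\big)_+^2\le10\sigma^2e^{-\tau^2/(2\sigma^2)}+\frac{4R^2}{k}+\frac{7R^3}{\sigma^2}.\tag{3}$$

In particular, if $R\ge1$, $\tau=0$, $\sigma^2=R^{3/2}$, and $k=\lceil\sqrt R\,\rceil$, then

$$E(\hat T-T)^2\le21R^{3/2}.\tag{4}$$

The dimension does not appear in these bounds. If it is allowed to appear, nothing need be assumed about $\mu$.

*Theorem 2:* Let $d\ge2$ and let $v$ be any rule. The following hold uniformly over $\mu\in\mathbb R^d$.

a) For each integer $1\le k\le d^{1/4}$ there is an estimate that evaluates the rule at most $k$ times and has $E(\hat T-T)^2\le Cd/k$. With $k=\lfloor d^{1/4}\rfloor$,
$$E(\hat T-T)^2\le Cd^{3/4}.\tag{5}$$

b) There is an estimate for which
$$P\{|\hat T-T|\ge t\}\le\frac{Cd^{3/2}\log d}{t^4}\quad\text{for all }t>0,\tag{6}$$
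and $E|\hat T-T|^p\le C_p\,d^{(p-1)/2}\log d$ for every $p>4$.

c) If the noise actually has covariance $\Sigma$, where $\|\Sigma-I\|\le\delta\le1/2$ in operator norm, then the estimate in (5) has $E(\hat T-T)^2\le C(d^{3/4}+\delta^2d)$.

By (5) and Chebyshev's inequality, every rule has a 95 percent confidence interval for $T$ of length $O(d^{3/8})$, in place of Scheffé's $\sqrt d$. By c), the noise level has to be known only to relative accuracy $d^{-1/8}$.

*Corollary:* For every measurable $\hat\mu$ there is an estimate $\hat\Lambda$ of the loss $\Lambda=\|\hat\mu(Y)-\mu\|^2$ such that, for every $\mu$,

$$E|\hat\Lambda-\Lambda|\le Cd^{3/8}\sqrt{d+E\Lambda}.\tag{7}$$

Thus, whenever the risk per coordinate is bounded, the realized loss per coordinate is estimated to within $O(d^{-1/8})$. No continuity of $\hat\mu$ is required.

The next theorem applies to all estimates, including those built from complete knowledge of the rule.

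*Theorem 3:* For all sufficiently large $d$ there is a rule for which every estimate satisfies

$$\sup_{\|\mu\|^2\le2d}P\big\{|\hat T-T|\ge\sqrt d/12\big\}\ge\frac{c\log d}{\sqrt d},\tag{8}$$

and there is a rule for which every estimate satisfies

$$\sup_{\|\mu\|^2\le2d}P\big\{|\hat T-T|\ge cd^{1/3}\big\}\ge\frac17.\tag{9}$$

Inequalities (6) and (8) agree, including the logarithm. They also show that for each $p>4$ the minimax value of $E|\hat T-T|^p$ for the worst rule has exact order $d^{(p-1)/2}\log d$. The rule in (8) simply picks the nearest vector from a fixed list and normalizes it.

We have not determined the corresponding order for $p=2$. By (5) and (9) it lies between $d^{2/3}$ and $d^{3/4}$. The bounds in Theorem 2 a) are, however, the best possible for the number of evaluations that they use.

*Theorem 4:* Let $1\le k\le d/2$. For any procedure that has access to the rule only through $k$ adaptively chosen evaluations, there are a rule and a mean for which $E(\hat T-T)^2\ge d/(20k)$.

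Two runs are enough if the rule solves an optimization problem and also reports the optimal value. Up to scaling, this covers least squares over any bounded set with any penalty, convex or not. The estimate below is a relative of the perturbation method of [14].

*Theorem 5:* Suppose $v(y)$ maximizes $\langle x,y\rangle-\Gamma(x)$ over an arbitrary subset of the unit ball, where $\Gamma$ is any real function, and let $F(y)$ be the maximum. With $h=d^{-2/3}/2$, the estimate

$$\hat T=\langle v(Y),Y\rangle-\frac{F\big(Y+\sqrt{2h+h^2}\,\omega\big)-F(Y)}{h}$$

has $E|\hat T-T|\le Cd^{1/3}$ for every $\mu$.

One might expect Theorem 2 to hold for any known noise with light tails. It does not.

*Example:* Let the coordinates of $\xi$ be independent and uniform on $[-1,1]$. Let $r(y)$ be $y$ minus the nearest point of $2\mathbb Z^d$, and put $v=r/\|r\|$. Draw $\mu$ uniformly either from $\{0,2,\dots,2B\}^d$ or from $\{1,3,\dots,2B+1\}^d$. The two resulting laws of $Y$ are within $d/(2B)$ in total variation, and $B$ is arbitrary. In the first case $\langle v(Y),Y\rangle-T=\|\xi\|\approx\sqrt{d/3}$. In the second, each coordinate of $r(Y)$ is opposite in sign to that of $\xi$, so $\langle v(Y),Y\rangle-T\le0$. Every estimate therefore errs by at least $\sqrt d/4$ with probability at least $1/2-o(1)$ for some $\mu$.

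We return finally to discrimination.

*Theorem 6:* Consider the two-class model of Section I, with $n,d\ge2$.

a) Every linear rule has an estimate with $E(\hat L_n-L_n)^2\le Cd^{3/4}/n$ for all $m$. For each $\Delta>0$ it also has an estimate with $E(\hat L_n-L_n)^2\le4\Delta^{3/2}n^{-1/4}$ whenever $\|m\|\le\Delta$.

b) For every discrimination rule, linear or not, every $\Delta>0$, and every $0<\epsilon\le1$, there is an estimate with
$$\sup_{\|m\|\le\Delta}P\{|\hat L_n-L_n|\ge\epsilon\}\le\frac{C_\Delta\log n}{\epsilon^4\sqrt n},\tag{10}$$
where $C_\Delta$ depends only on $\Delta$.

c) There are $\epsilon_\Delta,c_\Delta>0$ such that, for large $n$ and $d\ge\Delta^2n/2$, some linear rule makes the left side of (10) at least $c_\Delta(\log n)/\sqrt n$ for every estimate and every $\epsilon\le\epsilon_\Delta$.

So in this model the dimension can be removed from the bound for every rule. The exponential decay that holds for local rules is then replaced, in the worst case, by $(\log n)/\sqrt n$.

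## III. PROOFS

We begin with an abstract form of the estimate. Let $f$ be an unknown element of a separable Hilbert space, with $\|f\|\le R$. Let $V$ be the data, let $g(V)$ lie in the unit ball of the space, and put $T(V)=\langle g(V),f\rangle$. A *split* is a randomized map $V\mapsto(V',e)$ that uses no unknown quantities, where $V'$ is a new data set and $e$ is a number. Define $z_0(V)=0$ and

$$z_{j+1}(V)=\Pi\big[z_j(V')+\phi\big(e-\langle g(V'),z_j(V')\rangle\big)\,g(V')\big],$$

where $z_j(V')$ is computed from $V'$ with fresh randomization. Let $\hat T=\langle g(V),z_J(V)\rangle$, with $J$ independent and uniform on $\{0,\dots,k-1\}$.

*Lemma 1:* Suppose that the laws of $V$ and $V'$ are within $\beta$ in total variation and that $E(|e-T(V')|-\tau)_+^2\le\gamma$. Then

$$E\big(|\hat T-T(V)|-2\tau\big)_+^2\le10\gamma+4R^2/k+16R^2\beta.$$

*Proof:* Put

$$\Psi_j(V)=\|z_j(V)-f\|^2,\qquad Q_j(V)=\big(|\langle g(V),f-z_j(V)\rangle|-2\tau\big)_+^2,$$

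so that $0\le Q_j\le\Psi_j\le4R^2$. For one step of the recursion write

$$r=\langle g(V'),f-z_j(V')\rangle,\qquad\nu=e-T(V'),\qquad u=\phi(r+\nu),\qquad\zeta=(|\nu|-\tau)_+.$$

Since $u(r+\nu)=u^2+\tau|u|$, we have $ur\ge u^2-|u|\zeta$. The projection does not increase the distance to $f$, so

$$\Psi_{j+1}(V)-\Psi_j(V')\le-2ur+u^2\le-u^2+2|u|\zeta\le-u^2/2+2\zeta^2.$$

Also $|r|\le|u|+\zeta+2\tau$, which gives $Q_j(V')\le2u^2+2\zeta^2$. Together these yield

$$4\Psi_{j+1}(V)\le\big[4\Psi_j(V')-Q_j(V')\big]+10\zeta^2.\tag{11}$$

After averaging over the fresh randomization, the bracket is a fixed function of $V'$ with values in $[0,16R^2]$. Replacing $V'$ by $V$ changes its expectation by at most $16R^2\beta$. Hence

$$EQ_j(V)\le4E\Psi_j(V)-4E\Psi_{j+1}(V)+10\gamma+16R^2\beta.$$

Average over $j=0,\dots,k-1$ and use $\Psi_0\le R^2$. ∎

*Proof of Theorem 1:* Apply Lemma 1 with $f=\mu$, $g=v$, $V=Y$, $V'=Y_1$, and $e=\langle v(Y_1),H_1\rangle$. Unwinding the recursion gives steps a)–c).

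The vectors $Y_1$ and $H_1$ are jointly normal and uncorrelated, with laws $N(\rho\mu,I)$ and $N(\mu,\sigma^2I)$. Given $Y_1$, the variable $e-T(Y_1)$ is therefore centered normal with variance at most $\sigma^2$. We may take $\gamma=\sigma^2e^{-\tau^2/(2\sigma^2)}$, because

$$\frac2{\sigma\sqrt{2\pi}}\int_0^\infty x^2e^{-(x+\tau)^2/(2\sigma^2)}\,dx\le\sigma^2e^{-\tau^2/(2\sigma^2)}.$$

The total variation distance between $N(\rho\mu,I)$ and $N(\mu,I)$ is at most $(1-\rho)R/\sqrt{2\pi}$, and $1-\rho\le\sigma^{-2}$. Since $16/\sqrt{2\pi}<7$, we obtain (3), and (4) follows by substitution. ∎

*Proof of Theorem 2:* Put

$$W=Y+\omega,\qquad Y^*=-\sqrt2\,\omega,\qquad\mu^*=(\mu-W)/\sqrt2.$$

Then $\mu^*$ is standard normal, and given $W$ the law of $Y^*$ is $N(\mu^*,I)$. With $v^*(y)=v(W+y/\sqrt2)$ we have $v^*(Y^*)=v(Y)$ and

$$T=\langle v(Y),W\rangle+\sqrt2\,\langle v^*(Y^*),\mu^*\rangle.\tag{12}$$

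The first term is observed. We estimate the second inner product by applying Theorem 1 conditionally on $W$, with $R=2\sqrt d$.

All the estimates of this inner product will lie in $[-R,R]$. On the event $\|\mu^*\|>R$, the error in (12) is therefore at most $2\sqrt2\|\mu^*\|$. Since $E\big[\|\mu^*\|^p;\ \|\mu^*\|>2\sqrt d\,\big]\le C_p$, this event contributes at most $C_p$ to the $p$th moment and at most $C/t^4$ to (6). It remains to treat the bounded problem, for which we drop the asterisks.

For a), take $\tau=0$ and $\sigma^2=R^2/k$ in (3). The bound is $14R^2/k+7Rk\le Cd/k$.

For b), let $1\le t\le2R$ and take $\tau=t/3$, $\sigma^2=\tau^2/(2\log R)$, and $k=\lceil R\rceil$. By (3) and Markov's inequality, the resulting estimate $\hat T_t$ satisfies

$$P\{|\hat T_t-T|>t\}\le CR^3(\log R)/t^4.\tag{13}$$

If this $\sigma$ is less than one, take $\hat T_t=0$. The right side of (13) then exceeds one for a suitable $C$.

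Now form the intervals $[\hat T_t-t,\hat T_t+t]\cap[-R,R]$ for $t=2R,R,R/2,\dots$, stopping at the last value that is at least one. Take the longest initial run of these intervals with a nonempty intersection, and let $\hat T$ be the midpoint of that intersection. If all intervals down to radius $t$ contain $T$, then $|\hat T-T|\le2t$. Summing (13) gives

$$P\{|\hat T-T|\ge t\}\le CR^3(\log R)/t^4$$

for all $t>0$, the case $t\le4$ being trivial. This proves (6). Integrating against $pt^{p-1}$ over $[0,2R]$ gives the moment bound.

For c), the law of $Y^*$ given $W$ is now $N(\lambda,S)$, where

$$S=2\Sigma(\Sigma+I)^{-1},\qquad\|S-I\|\le\delta,\qquad\lambda=\mu^*+(I-S)\mu^*.$$

Replacing $\mu^*$ by $\lambda$ in (12) costs at most $C\delta^2d$ in mean square. The vector $\lambda$ is centered normal with covariance at most $\frac43I$, so the event $\|\lambda\|>R$ is handled as before.

When $Y^*$ is split, $Y_1$ has law $N(\rho\lambda,\,S+\sigma^{-2}(I-S))$. Pinsker's inequality gives $\beta\le C(R+\delta\sqrt d)/\sigma^2$. The cross-covariance of $H_1$ and $Y_1$ is $\rho(S-I)$, so $E\|E(H_1\mid Y_1)-\lambda\|^2\le C\delta^2d$. The conditional covariance of $H_1$ is at most $2\sigma^2I$. Lemma 1 thus applies with $\gamma=2\sigma^2+C\delta^2d$, which proves c). ∎

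*Proof of the Corollary:* Let $D=\|\hat\mu(Y)-Y\|$ and $v(Y)=(\hat\mu(Y)-Y)/D$, with $v=0$ if $D=0$. Then

$$\Lambda=D^2+2D\big(\langle v(Y),Y\rangle-T\big)+\|\xi\|^2.$$

Define $\hat\Lambda$ by replacing $T$ with the estimate in (5) and $\|\xi\|^2$ with $d$. Since $ED^2\le2E\Lambda+2d$ and $E\big|\|\xi\|^2-d\big|\le\sqrt{2d}$, the Cauchy–Schwarz inequality gives (7). ∎

For the lower bounds, consider the following experiment in $\mathbb R^b$. Let $N=\lceil2^{b/2}\rceil$, and let $x_0,x_1,\dots,x_N$ be independent standard normal vectors. An independent index $K$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,N\}$. Put $\mu=x_K$. The statistician sees $Y=\mu+\xi$ and the list $x_1,\dots,x_N$.

Let

$$\ell(x,y)=2^{b/2}\exp\big(\|y\|^2/4-\|y-x\|^2/2\big).$$

As a function of $y$, this is the density of $N(x,I)$ with respect to $N(0,2I)$. As a function of $x$, it is the density of $N(y/2,I/2)$ with respect to $N(0,I)$. With $\ell_i=\ell(x_i,Y)$, the posterior probabilities of $K$ are

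$$p_0=\frac N{N+\sum_{j\ge1}\ell_j},\qquad p_i=\frac{\ell_i}{N+\sum_{j\ge1}\ell_j},\quad1\le i\le N.$$

Let $x_\kappa$ be the listed vector nearest to $Y$, so that $\kappa$ maximizes $\ell_i$ over $i\ge1$. Put $v=x_\kappa/\|x_\kappa\|$, and define

$$a=\min(p_0,p_\kappa)\;I_{\{\langle v,\,x_\kappa-Y/2\rangle\ge\sqrt b/3\}}.$$

*Lemma 2:* Given the list and $Y$, every estimate of $T=\langle v,\mu\rangle$ errs by at least $\sqrt b/12$ with conditional probability at least $(1-2e^{-b/36})a$. Moreover, for large $b$,

$$Ea\ge c(\log b)/\sqrt b,\qquad P\{a\ge1/6\}\ge c/\sqrt b.\tag{14}$$

*Proof:* Assume $a>0$. If $K=\kappa$, then $T-\langle v,Y\rangle/2\ge\sqrt b/3$. Given $K=0$, the law of $\mu$ is $N(Y/2,I/2)$, so $|T-\langle v,Y\rangle/2|\le\sqrt b/6$ with probability at least $1-2e^{-b/36}$. Every number is at distance at least $\sqrt b/12$ from one of these two ranges. This proves the first assertion.

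For (14) we use three facts.

1) The variable $\log\ell(\mu,Y)-(b/2)\log2$ is a sum of $b$ independent Gaussian quadratic forms with eigenvalues $\pm8^{-1/2}$. Its characteristic function is $(1+t^2/2)^{-b/2}$. By Fourier inversion, its density is $(1+o(1))/\sqrt{\pi b}$ uniformly on $[-\log b,\log b]$. The same holds given $K$.

2) Fix $y$. If $x\sim N(y/2,I/2)$, then $2\|y-x\|^2$ is the sum of a $\chi^2_{b-1}$ variable and an independent term. So $\log\ell(x,y)$ has density at most $C/\sqrt b$. Changing measure, for standard normal $x$ and $t>0$,
$$P\{\ell(x,y)\ge t\}\le\frac C{\sqrt b}\int_{\log t}^\infty e^{-s}\,ds=\frac C{t\sqrt b}.$$

3) The variable $\langle\mu,\mu-Y/2\rangle/\|\mu\|$ equals $\big(\|\mu\|-\langle\mu,\xi\rangle/\|\mu\|\big)/2$. For large $b$ it is less than $\sqrt b/3$ with probability at most $e^{-cb}$.

When $\ell_\kappa\le N$, the minimum in the definition of $a$ is $p_\kappa$. By 3), therefore,

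$$Ea\ge P\{K=\kappa,\ \ell_K\le N\}-e^{-cb}.$$

By 1), the event $\{K\ge1,\ Nb^{-1/4}\le\ell_K\le N\}$ has probability at least $c(\log b)/\sqrt b$. Given $K$, $\mu$, and $Y$, the other listed vectors are independent and standard normal. By 2), the conditional probability that any of them has $\ell_i\ge Nb^{-1/4}$ is at most $Cb^{-1/4}$. If none does, then $K=\kappa$. This proves the first inequality in (14).

By 1) again, the event $\{K\ge1,\ 2N\le\ell_K\le3N\}$ has probability at least $c/\sqrt b$. Each of the other $\ell_i$ has conditional mean one, so their sum is less than $2N$ with conditional probability at least $1/2$. In that case $\kappa=K$ and $p_\kappa\ge p_0\ge1/6$. Subtracting the probability in 3) gives the second inequality. ∎

*Proof of Theorem 3:* For (8) take $b=d$. Since $P\{\|\mu\|^2>2d\}\le e^{-cd}$, Lemma 2 shows that there is a fixed list for which

$$(1-2e^{-d/36})\,E(a\mid\text{list})-P\{\|\mu\|^2>2d\mid\text{list}\}\ge c(\log d)/\sqrt d.$$

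This list defines the rule. For every estimate, the left side is a lower bound on the probability, given the list, that both $\|\mu\|^2\le2d$ and $|\hat T-T|\ge\sqrt d/12$. This proves (8).

For (9) take $b=\lfloor c_1d^{2/3}\rfloor$. Run independent copies of the experiment in $\lfloor d/b\rfloor$ disjoint blocks of coordinates, and set the remaining coordinates of $\mu$ to zero. The rule uses the direction $v$ of the first block in which $a$ is largest.

There are $(1+o(1))c_1^{-3/2}\sqrt b$ blocks. By (14), if $c_1$ is a small enough constant, some block has $a\ge1/6$ with probability at least $0.9$. The blocks remain independent given the lists and $Y$, so the first assertion of Lemma 2 applies to the chosen block. Fixing the lists as before, we get an error of at least $\sqrt b/12$, together with $\|\mu\|^2\le2d$, with probability at least $0.15-o(1)>1/7$. ∎

*Proof of Theorem 4:* Take $2k$ disjoint blocks of $b=\lfloor d/(2k)\rfloor\ge d/(4k)$ coordinates each, and let $\mu$ be standard normal. Partition $\mathbb R^d$ into cubes of diameter $\eta$. Independently give each cube $Q$ a uniformly chosen block $B_Q$ and a uniformly chosen sign $s_Q$. Let $y_Q$ be the center of $Q$, and let $u_Q$ be the projection of $\mu-y_Q/2$ onto the coordinates in $B_Q$. Define the rule on $Q$ by $v=s_Qu_Q/\|u_Q\|$.

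Let $Q_0$ be the cube containing $Y$, and write $B,s,u$ for $B_{Q_0},s_{Q_0},u_{Q_0}$. Let $\mathcal G$ be generated by $Y$, $v(Y)$, $\|u\|$, the coordinates of $\mu$ outside $B$, all pairs $(B_Q,s_Q)$ with $Q\ne Q_0$, and the randomization of the procedure.

Let $A$ be the event that the procedure never evaluates the rule in a cube $Q\ne Q_0$ with $B_Q=B$. The procedure can be simulated from $\mathcal G$ up to its first such evaluation. Hence $A$ and $\hat TI_A$ are $\mathcal G$-measurable. Each newly visited cube has block $B$ with probability $1/(2k)$, so $P(A\mid\mu,Y,B,s)\ge1/2$.

Now $T=\langle v(Y),y_{Q_0}\rangle/2+s\|u\|$. Given $Y$ and $B$, the vector $u$ is normal on the block $B$, with covariance $I/2$ and a mean $w$ of norm at most $\eta/2$. Given $\mathcal G$, the probabilities of $s=\pm1$ are therefore proportional to $\exp(\pm2\|u\|\langle v(Y),w\rangle)$. It follows that

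$$E(\hat T-T)^2\ge E\big[I_A\operatorname{Var}(T\mid\mathcal G)\big]\ge\tfrac12E\big[\|u\|^2/\cosh^2(\eta\|u\|)\big].$$

As $\eta\to0$, the right side tends to $b/4\ge d/(16k)$. For small $\eta$, some realization of the rule and the mean therefore has mean-square error at least $d/(20k)$. ∎

*Proof of Theorem 5:* The function $F$ is convex and 1-Lipschitz. Put $\psi(r)=F(\mu+r\xi)$. Then $G=\langle v(Y),\xi\rangle=\langle v(Y),Y\rangle-T$ is a subgradient of $\psi$ at $1$, so

$$0\le\frac{\psi(1+h)-\psi(1)}h-G\le\frac{\psi(1+h)-2\psi(1)+\psi(1-h)}h.\tag{15}$$

Differentiating the density of $N(0,r^2I)$ twice gives

$$(E\psi)''(r)=r^{-2}E\Big[\psi(r)\big\{(\|\xi\|^2-d)^2-3\|\xi\|^2+d\big\}\Big].$$

The factor in braces has mean zero and standard deviation at most $Cd$, while $\operatorname{Var}\psi(r)\le r^2$ by the Gaussian Poincaré inequality. Since $h\le1/2$, the right side of (15) has expectation at most $Chd$.

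Next put $s=1+h$ and $\xi'=(\xi+\sqrt{s^2-1}\,\omega)/s$. This is a standard normal vector having correlation $1/s$ with $\xi$. For any Lipschitz function $q$, the Hermite expansion gives

$$E\big(q(\xi')-q(\xi)\big)^2\le2(1-1/s)\,E\|\nabla q(\xi)\|^2.$$

With $q(x)=F(\mu+sx)$ this becomes

$$E\big(F(Y+\sqrt{2h+h^2}\,\omega)-\psi(1+h)\big)^2\le2sh\le3h.$$

Hence $E|\hat T-T|\le Chd+\sqrt{3/h}\le Cd^{1/3}$. ∎

*Proof of Theorem 6:* The data are equivalent to the pair $(Y,U)$, where $U=(\theta_i,\ \theta_iX_i-Y/\sqrt n)_{i\le n}$. The array $U$ is independent of $Y$, and its law does not involve $m$.

For a), condition on $U$, so that the direction of the linear rule is a function of $Y$. The right side of (1) is Lipschitz in $T$ with constant $(2\pi n)^{-1/2}$. Substitute the estimate in (5), or the estimate in (4) with $R=\Delta\sqrt n$. If $R<1$, the estimate $\hat T=0$ already satisfies (4).

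For b), let $P_m$ be the law of $(X,\theta)$. Apply Lemma 1 in $L^2(P_0)$, with $f=dP_m/dP_0$, $R^2=e^{\Delta^2}$, and $g(V_n)$ the indicator of the set on which the rule errs. Then $T(V_n)=L_n$.

To split the data, hold out the first $s$ pairs and put

$$Y'=n^{-1/2}\Big(\sum_{i>s}\theta_iX_i+\sqrt s\,\omega\Big)\sim N\big((1-s/n)\mu,\ I\big).$$

Assemble $V'$ from $Y'$ and a fresh copy of $U$. Let $e$ be the frequency of errors, on the held-out pairs, of the rule designed from $V'$. Then $\beta\le s\Delta/\sqrt{2\pi n}$. The held-out pairs are independent of $V'$, so Hoeffding's inequality gives

$$E\big(|e-T(V')|-\tau\big)_+^2\le\int_0^\infty4x\,e^{-2s(x+\tau)^2}\,dx\le e^{-2s\tau^2}/s.$$

Take $\tau=\epsilon/3$, $s=\lceil3\epsilon^{-2}\log n\rceil$, and $k=\lceil\sqrt n\,\rceil$. If $s>n$, then (10) is trivial for a suitable $C_\Delta$. Otherwise Lemma 1 and Markov's inequality give

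$$P\{|\hat L_n-L_n|\ge\epsilon\}\le\frac9{\epsilon^2}\Big(10n^{-2/3}+\frac{e^{\Delta^2}(4+7s\Delta)}{\sqrt n}\Big),$$

which implies (10).

For c), use the rule in (8) on the first $\lfloor\Delta^2n/2\rfloor$ coordinates, with threshold $t=0$, and set the other coordinates of $m$ to zero. The means in (8) then have $\|m\|\le\Delta$, and $L_n=\Phi(-T/\sqrt n)$. Any estimate of $L_n$ can be truncated to $[\Phi(-\Delta),\Phi(\Delta)]$ and inverted. This gives a randomized estimate $\hat T$, based on $Y$, with

$$|\hat L_n-L_n|\ge\Phi'(\Delta)\,|\hat T-T|/\sqrt n.$$

The assertion now follows from (8). ∎
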